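# Boltzmann Softmax Q-Learning: A Shared Temperature Costs a Factor of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Because of overestimation, Q-learning needs order $H^4/\epsilon^2$ samples per state-action pair, where $H$ is the effective horizon. The minimax rate is $H^3/\epsilon^2$. The dynamic Boltzmann softmax (DBS) operator of Pan et al. (2019) reduces overestimation through a time-varying temperature shared by all states, and its sample complexity was left open. We prove that synchronous DBS Q-learning needs $\Omega(H^4\log|\mathcal A|/\epsilon^2)$ samples per pair, which is tight up to logarithms. This holds even if the temperatures, step sizes and averaging weights are chosen in hindsight, knowing the MDP and every sample. It extends to any temperature model whose pseudo-dimension is small relative to the number of states. Finally, we show that the same update with one adaptive temperature per state needs only $\tilde O(H^3/\epsilon^2)$ samples per pair.

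## 1 Introduction

Value-based reinforcement learning repeatedly summarizes noisy action values into a state value. Q-learning uses the maximum for this purpose, and the maximum of noisy estimates is biased upward (van Hasselt, 2010). Li et al. (2024) showed that this bias costs a factor of $H=1/(1-\gamma)$ in sample complexity, relative to the minimax rate of Azar et al. (2013).

The Boltzmann softmax operator is an appealing remedy. Pan et al. (2019) let its parameter $\beta_t$ vary with time and proved two facts. The iterates converge when $\beta_t\to\infty$, and the bias never exceeds that of the maximum. They keep $\beta_t$ state-independent so that the method scales, and they tune it by meta-gradients. They leave the sample complexity of DBS Q-learning as future work.

This raises a concrete question: can a good temperature schedule win back the lost factor of $H$? We show that the answer depends on the decision to share the temperature among states. Our contributions are the following.

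- First, we prove that no shared temperature sequence improves on $H^4/\epsilon^2$, however it is chosen. The bound applies to the estimated values and to the greedy policy.
- Second, we extend the bound to state-dependent temperatures that are fixed in advance or produced by a model with few parameters.
- Third, we give a per-state feedback rule that attains the minimax rate up to logarithms. We also show that the separation persists when temperatures must be non-negative.

## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ with rewards in $[0,1]$, actions $\{1,\dots,A\}$ with $A\ge2$, and states labeled by integers. Its optimal value functions are $V^*$ and $Q^*$. We write $(PV)(s,a)=\sum_{s'}p(s'|s,a)V(s')$, and $P^\pi$ for the state-action transition matrix of a policy $\pi$. Norms are sup norms, and inequalities between tables are entrywise. The notation $\tilde O,\tilde\Theta$ hides logarithms of $|\mathcal S|$, $A$, $H$, $1/\epsilon$ and $1/\delta$.

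The Boltzmann softmax operator is
$$\mathrm{boltz}_\beta(q)=\frac{\sum_a e^{\beta q_a}q_a}{\sum_a e^{\beta q_a}},\qquad \beta\in[-\infty,\infty],$$
where $\beta=\pm\infty$ gives the maximum and the minimum. For brevity we call $\beta$ the temperature, although it is an inverse temperature.

Sampling is synchronous. Round $t$ supplies an independent $s'_t(s,a)\sim p(\cdot|s,a)$ for every pair. Starting from $Q_0=0$ and $V_0=0$, the update is
$$
\begin{aligned}
Q_t(s,a)&=(1-\alpha_t)Q_{t-1}(s,a)+\alpha_t\big[r(s,a)+\gamma V_{t-1}(s_t'(s,a))\big],\\
V_t(s)&=\mathrm{boltz}_{\beta_t(s)}(Q_t(s,\cdot)),
\end{aligned}\tag{1}
$$
with $\alpha_t\in[0,1]$. All iterates stay in $[0,H]$. A *schedule* is a sequence $(\alpha_t,\beta_t)_{t\le T}$, and the number of rounds $T$ is the sample size per pair. DBS Q-learning is the case where $\beta_t\ge0$ does not depend on $s$.

## 3 Q-learning with Shared Temperatures

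In this section, we prove the lower bound and show that it is tight for DBS Q-learning.

We measure sharing by pseudo-dimension. For a class $\mathcal B$ of functions from state labels to $[-\infty,\infty]$, this is the VC dimension of the sets $\{(s,b):b\in\mathbb R,\ \beta(s)\ge b\}$, $\beta\in\mathcal B$. For example:

- A single prescribed function has pseudo-dimension $0$.
- The state-independent temperatures have pseudo-dimension $1$.
- Linear functions of $d$ fixed state features have pseudo-dimension at most $d$.

### 3.1 Theoretical Analysis

**Theorem 1 (Lower bound for temperatures chosen in hindsight).** *There are absolute constants $c,C>0$ such that the following holds. Let $H\ge20$, $0<\epsilon\le cH$, $\delta\in(0,1)$ and*
$$T=\Big\lfloor \frac{cH^4\log A}{\epsilon^2}\Big\rfloor .$$
*Fix nonempty classes $\mathcal B_1,\dots,\mathcal B_T$ of pseudo-dimension at most $d$. Then there is an MDP with $A$ actions and at most $C(d+1)T^4\log\frac{d+2}{\delta}$ states with this property. With probability at least $1-\delta$, simultaneously for every schedule with $\beta_t\in\mathcal B_t$ and every convex combination $\hat Q$ of its iterates $Q_0,\dots,Q_T$,*
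$$\|\hat Q-Q^*\|\ge\epsilon .$$
*If also $\epsilon\le c$, then on the same event the greedy policy $\pi$ of $\hat Q$, with ties broken by smallest index, has $\|V^*-V^\pi\|\ge\epsilon$.*

*Proof Sketch.* Fix a schedule and apply it to three kinds of state.

- A *tie* state has identical noisy actions. With too few rounds, its action values are spread out by order $\Delta\asymp\epsilon/H$. A large $\beta$ turns this spread into overestimation.
- A *gap* state is noiseless and has one action that is better by $\Delta$. A small $\beta$ underestimates its value.
- A *risk* state has ruinous actions, which make negative $\beta$ expensive.

A potential function shows that a weighted sum of the three errors and the initialization error stays above order $\Delta H$ in expectation. We then assign the three kinds at random to many states. After rounding, the classes contain too few schedules for any of them to fit the assignment or the noise. Appendices B and C give the full proof. $\square$

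Theorem 1 covers all schedules at once, so it covers every way of selecting one. This includes power schedules, meta-gradient tuning, adaptive step sizes, early stopping and iterate averaging.

**Corollary 1 (Sample complexity of DBS Q-learning).** *For $H\ge20$ and $\epsilon\le\min\{1,cH\}$, optimally tuned DBS Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$ rounds in the worst case to estimate $Q^*$ within $\epsilon$.*

*Proof.* The lower bound is Theorem 1 with $d=1$. For the upper bound we use Li et al. (2024, Theorem 2). It gives absolute constants $c_1,c_3$ such that, for $\gamma\ge1/2$ and $\epsilon\le1$, ordinary Q-learning with $\alpha_t\equiv(1+c_1T/(H\log^3T))^{-1}$ has error at most $\epsilon$ with probability $1-\delta$ once
$$T\ge c_3H^4\epsilon^{-2}\log^4T\,\log(|\mathcal S|AT/\delta).$$

Run DBS Q-learning with the same samples and step sizes. By Proposition 1(b) in Appendix A, the distance $\rho_t$ between the two tables satisfies
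$$\rho_{t+1}\le(1-\alpha_{t+1}/H)\rho_t+\alpha_{t+1}\log A/\beta_t.$$
Any schedule with $\beta_t\ge H\log A/\epsilon$ therefore keeps $\rho_t\le\epsilon$. Apply this with $\epsilon/2$ in place of $\epsilon$. $\square$

### 3.2 Relation to Existing Results

The closest result is the $\tilde\Omega(H^4/\epsilon^2)$ bound of Li et al. (2024). It concerns the max operator, the mean squared error of the last iterate, and constant or rescaled linear step sizes. Our tie state adapts their idea of duplicating a noisy action. Peng (2026) extends their bound to constant steps selected from a pilot run, and notes that this does not cover arbitrary online step-size rules.

Duplicated actions alone do not give our theorem, because the Boltzmann operator with $\beta=0$ has no overestimation on them. The operator is also not monotone in the action values, and its errors at different times can cancel. Our potential argument rules out such cancellation.

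## 4 The State-Dependent DBS Algorithm

In this section, we show that one adaptive temperature per state removes the extra factor of $H$. Each state chooses its temperature so that the running average of its value equals its best running-average action value.

> **Algorithm 1: Q-learning with state-dependent DBS updates**
>
> Set $Q_0=\bar Q_0=0$ and $V_0=\bar V_0=0$. For $t=1,\dots,T$:
>
> 1. Compute $Q_t$ by Eq. (1) with step size $\alpha$.
> 2. Set $\bar Q_t=(1-\eta)\bar Q_{t-1}+\eta Q_t$ and $\bar V_t(s)=\max_a\bar Q_t(s,a)$.
> 3. Choose $\beta_t(s)$ so that $V_t(s)=\big(\bar V_t(s)-(1-\eta)\bar V_{t-1}(s)\big)/\eta$.
>
> Output $\bar Q_T$.

Step 3 is feasible. If $a_t$ maximizes $\bar Q_t(s,\cdot)$, the required value lies between $Q_t(s,a_{t-1})$ and $Q_t(s,a_t)$. It is therefore attained by some $\beta_t(s)\in[-\infty,\infty]$, which need not be computed. The rule uses only the history of the row $Q(s,\cdot)$, and the output is a convex combination of iterates.

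### 4.1 Theoretical Analysis

**Theorem 2 (Minimax rate with state-dependent temperatures).** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $L=\log(8|\mathcal S|AT/\delta)$. Take*
$$\alpha=\frac1{72^2H^2L},\qquad \eta=\frac{\alpha\epsilon^2}{H},\qquad T\ge\frac2\eta\log\frac{10H}{\epsilon}.$$
*Such a $T$ of size $\tilde O(H^3/\epsilon^2)$ exists. With probability at least $1-\delta$, Algorithm 1 has $\|\bar Q_T-Q^*\|\le\epsilon$, and its greedy policy has $\|V^*-V^\pi\|\le2\epsilon+12\epsilon^2\sqrt H$.*

*Proof Sketch.* The two exponential averages commute. Hence $\bar Q_t$ performs damped value iteration with noise that has already been averaged at the slow rate $\eta$. The difference $Q_t-\bar Q_t$ obeys a contracting recursion of the same form, and this controls the variance of the noise. Appendix D gives the full proof. $\square$

Algorithm 1 uses temperatures of both signs, as Theorem 1 allows. The next result shows that the sign is not the source of the separation.

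**Theorem 3 (Non-negative temperatures).** *For $\epsilon\in(0,1]$, there is a rule that chooses $\alpha_t$ and $\beta_t(s)\in[0,\infty]$ from the samples seen so far, such that the last iterate of Eq. (1) has error at most $3\epsilon$ after $\tilde O(H^3/\epsilon^2)$ rounds, with probability at least $1-2\delta$.*

This rule, analyzed in Appendix E, steers toward a pilot estimate from Algorithm 1. Its purpose is the comparison with Theorem 1, where even exact knowledge of $V^*$ does not help.

### 4.2 Relation to Existing Results

Backing up the increments of a running maximum is not our idea. It underlies dynamic policy programming (Azar et al., 2012), and Step 3 is the backup of mirror descent value iteration in Kozuno et al. (2022). Their analysis uses large minibatches and guarantees the last policy for $\epsilon\le1/H$.

We observe that this backup is a choice of temperature, and we analyze it within the single-sample update (1). We obtain the minimax order for values when $\epsilon\le1$, and for the last policy when $\epsilon\le H^{-1/2}$. Other model-free methods reach the minimax rate by variance reduction (Sidford et al., 2018; Wainwright, 2019).

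## 5 Related Work

Asadi and Littman (2017) exhibited multiple fixed points of the Boltzmann backup. They also introduced the mellowmax operator, which we use as a potential function. Song et al. (2019) bounded the error and overestimation of the Boltzmann backup. Jeong and Lee (2024) gave finite-time upper bounds for Q-learning with a fixed temperature.

State-dependent temperatures were used for exploration by Singh et al. (2000), and for log-sum-exp backups by Hu et al. (2021). In bandits, Cesa-Bianchi et al. (2017) showed that monotone Boltzmann exploration schedules are suboptimal and that arm-specific rates repair this. Our separation is an analogous statement about value estimation.

Li et al. (2023) proved that averaged Q-learning is efficient under a regularity condition on the optimal policy. This is consistent with Theorem 1, whose hard instances have ties and small gaps.

## 6 Conclusion

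We determine the synchronous sample complexity of DBS Q-learning up to logarithms. A shared temperature leaves the horizon exponent at four under any tuning, while adaptive per-state temperatures lower it to three.

Our lower bound is a worst-case statement with unoptimized constants. It assumes a step size common to all pairs, and temperature classes fixed before the MDP is chosen. We do not know whether a non-negative rule that sees only the history of its own row can attain the minimax rate.

## A Properties of the Operator

**Proposition 1.**

*(a) The map $\beta\mapsto\mathrm{boltz}_\beta(q)$ is continuous and nondecreasing, and equals $\mathrm{mean}(q)$ at $0$. For $q\in[0,H]^A$, its derivative is at most $H^2/4$.*

*(b) For $\beta>0$, both $\max q-\mathrm{boltz}_\beta(q)$ and $\mathrm{boltz}_{-\beta}(q)-\min q$ are at most $\log A/\beta$.*

*(c) For every $\beta$, the map $q\mapsto\mathrm{boltz}_\beta(q)$ is $(1+2\log A)$-Lipschitz.*

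*Proof.* Let $\nu$ be the Boltzmann weights. The derivative in (a) is the variance of $q$ under $\nu$.

Part (b) is from Pan et al. (2019). The quantity $\beta^{-1}\log\sum_ae^{\beta q_a}$ is at least $\max q$, and it exceeds $\mathrm{boltz}_\beta(q)$ by $\beta^{-1}$ times the entropy of $\nu$. Replacing $q$ by $-q$ gives the second bound.

For (c), the partial derivatives are $\nu_a(1+\beta(q_a-\mathrm{boltz}_\beta(q)))$. For $\beta>0$, their absolute values sum to at most $1+2\beta(\max q-\mathrm{boltz}_\beta(q))\le1+2\log A$. Negative $\beta$ follows by symmetry, and $\beta\in\{0,\pm\infty\}$ is immediate. $\square$

## B Lower Bound for a Fixed Schedule

Let $H\ge20$, so that $\gamma^2\ge0.9$, and let $0<\Delta\le1/3520$. Let $z_\rho$ be an absorbing state in which every action pays $\rho$. Regardless of its temperature, $V_t(z_\rho)=\rho u_t$, where
$$h_t:=H-u_t=H\prod_{k\le t}(1-\alpha_k/H).$$

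A further state $x$ has one of three kinds.

1. **Tie.** Every action pays $1/2$. It stays at $x$ with probability $\gamma$, and moves to each of $z_0,z_1$ with probability $(1-\gamma)/2$. Here $V^*(x)=H/2$.
2. **Gap.** Every action stays at $x$. Action 1 pays $1$ and the others pay $1-\Delta$. Here $V^*(x)=H$.
3. **Risk.** Action 1 pays $1$ and stays. The others pay $0$ and move to $z_0$. Here $V^*(x)=H$.

Fix deterministic step sizes and deterministic temperatures $\beta_t=\beta_t(x)$. Let $q_t^i\in\mathbb R^A$ and $v^i_t$ denote $Q_t(x,\cdot)$ and $V_t(x)$ when $x$ has kind $i$. Define
$$B_t=\big[\mathbb Ev_t^1-u_t/2\big]+6\big[u_t-v^2_t\big]+2\big[u_t-v_t^3\big],$$
$$\kappa=\frac{\log A}{16\Delta},\qquad\alpha_*=\frac{3520\Delta}{\kappa H}=\frac{56320\,\Delta^2}{H\log A}.$$

**Lemma 1.** *For every deterministic schedule and every $t\le H/(8\alpha_*)$, we have $B_t+\Delta h_t\ge\Delta H/64$.*

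*Proof.* The counterpart of $B_t$ for action values is
$$G_t=\big[\mathbb E\,\mathrm{mean}(q_t^1)-u_t/2\big]+6\big[u_t-q^2_t(1)\big]+2\big[u_t-q_t^3(1)\big].$$
By induction, $v^i_t\le q_t^i(1)\le u_t$ for $i=2,3$.

By Eq. (1), each bracket of $G_t$ equals $1-\alpha_t$ times its previous value plus a multiple of the matching bracket of $B_{t-1}$. The multiple is $\alpha_t\gamma^2$ for the first bracket. It is $\alpha_t\gamma$ for the other two, which are non-negative. Hence
$$G_t\ge(1-\alpha_t)G_{t-1}+\alpha_t\gamma^2B_{t-1}.\tag{2}$$

Let $\mathrm{sp}(q)=\max q-\mathrm{mean}(q)$ and $\chi_t=\mathbb E\,\mathrm{sp}(q^1_t)$. Call time $t$ *loud* if $\chi_t>2\Delta$, and *quiet* otherwise.

**Step 1: at a loud time, every temperature adds error.** If $\beta_t<0$, then $v_t^3\le\mathrm{mean}(q^3_t)\le u_t/2$. Since $v_t^1\ge0$, this gives
$$B_t\ge u_t/2\quad\text{and}\quad B_t+\Delta h_t\ge\Delta H\qquad(\beta_t<0).\tag{3}$$
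If $\beta_t\ge0$, each bracket of $B_t$ is at least the matching bracket of $G_t$, so $B_t\ge G_t$. With Eqs. (2) and (3), induction gives $G_t\ge0$ for all $t$.

We claim further that
$$B_t\ge G_t+\Delta\qquad\text{if }\beta_t\ge0,\ u_t\ge H/2,\text{ and }t\text{ is loud}.\tag{4}$$
If $\beta_t\ge\log A/\Delta$, Proposition 1(b) shows that the first bracket gains at least $\chi_t-\Delta\ge\Delta$.

Otherwise, consider the gap state. Its inferior actions lie below action 1 by
$$\Delta\Big(1-\prod_{k\le t}(1-\alpha_k)\Big)\in[\Delta u_t/H,\Delta]\subseteq[\Delta/2,\Delta].$$
Their total Boltzmann weight is at least $(A-1)/(2A-1)\ge1/3$. The second bracket thus gains at least $\Delta/6$, which proves Eq. (4).

**Step 2: at a quiet time, the spread grows.** Define
$$\Psi(q)=\frac1\kappa\log\Big(\frac1A\sum_ae^{\kappa q_a}\Big)-\mathrm{mean}(q).$$
This function is convex and is unchanged by adding a constant to all coordinates. It satisfies $0\le\Psi\le\mathrm{sp}\le\Psi+16\Delta$. Put $\psi_t=\mathbb E\Psi(q_t^1)$ and $\Lambda_t=\min\{\psi_t,6\Delta\}$. We claim that, whenever $u_{t-1}\ge H/2$,
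$$\Lambda_t-\Lambda_{t-1}\ge\begin{cases}4\Delta\alpha_t-8\Delta\alpha_*&\text{if }t-1\text{ is quiet},\\-22\Delta\alpha_t&\text{if }t-1\text{ is loud}.\end{cases}\tag{5}$$

Condition on the past, and write $q=q^1_{t-1}$ and $y=(1-\alpha_t)q$. Up to a constant vector, $q_t^1=y+\alpha_t\xi$. The coordinates of $\xi$ are i.i.d., centered, and confined to an interval of length $H$. The choice between $z_0$ and $z_1$ alone gives them variance at least $(1-\gamma)\gamma^2u_{t-1}^2/4\ge H/20$.

Convexity gives
$$\Psi(y)\ge\Psi(q)-\alpha_t\langle\nabla\Psi(q),q\rangle\ge\Psi(q)-\alpha_t\,\mathrm{sp}(q).\tag{6}$$
Let $\nu$ be the probability vector with $\nu_a\propto e^{\kappa y_a}$. Keeping $y$ fixed, set
$$J(\theta)=\mathbb E\Psi(y+\theta\xi)-\Psi(y)=\frac1\kappa\,\mathbb E\log\sum_a\nu_ae^{\kappa\theta\xi_a}.$$
The function $J$ is convex and non-negative, with $J(0)=0$.

Suppose that $\mathrm{sp}(q)\le8\Delta$. Then $\nu_a\le e^{8\kappa\Delta}/A=A^{-1/2}\le3/4$, so
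$$\mathbb E\,\mathrm{Var}_\nu(\xi)=\mathrm{Var}(\xi_1)\Big(1-\sum_a\nu_a^2\Big)\ge H/80.$$
For $\theta\le\alpha_*$ we have $\kappa\theta H\le1$. Tilting $\nu$ by $e^{\kappa\theta\xi}$ thus reduces each weight, and hence the variance, by a factor of at most $e$. Taylor's formula gives
$$J(\alpha_*)\ge\frac{\kappa\alpha_*^2H}{160e}\ge8\Delta\alpha_*.$$
By convexity and non-negativity, $J(\alpha_t)\ge8\Delta(\alpha_t-\alpha_*)$.

It follows that $J(\alpha_t)\ge8\Delta(\alpha_t-\alpha_*)-\alpha_t\,\mathrm{sp}(q)$ for every $q$, because the right side is negative when $\mathrm{sp}(q)>8\Delta$. Adding Eq. (6) and taking expectations,
$$\psi_t\ge\psi_{t-1}+\alpha_t(8\Delta-2\chi_{t-1})-8\Delta\alpha_*.$$

If $t-1$ is quiet, then $\Lambda_{t-1}=\psi_{t-1}\le2\Delta$ and $\psi_t\ge\Lambda_{t-1}+4\Delta\alpha_t-8\Delta\alpha_*$. The right side is at most $6\Delta$, so it also bounds $\Lambda_t$ from below.

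If $t-1$ is loud, we use only $J\ge0$ and Eq. (6):
$$\psi_t\ge\psi_{t-1}-\alpha_t\chi_{t-1}\ge(1-\alpha_t)\psi_{t-1}-16\Delta\alpha_t\ge\Lambda_{t-1}-22\Delta\alpha_t.$$
The right side is again at most $6\Delta$. This proves Eq. (5).

**Step 3: combining the two effects.** Put $\Gamma_t=G_t+\Delta h_t$. We show by induction that
$$\Gamma_t\ge\ell_t:=\frac{\Delta H}{16}-\frac{t\Delta\alpha_*}4-\frac{\Lambda_t}{32}.$$
This holds at $t=0$. It also holds when $u_{t-1}<H/2$, because then $G_t\ge0$ and $h_t\ge\gamma H/2$.

Assume now that $u_{t-1}\ge H/2$, and let $I$ indicate that $t-1$ is loud. Step 1 and the induction hypothesis give $B_{t-1}+\Delta h_{t-1}\ge\ell_{t-1}+\Delta I$, for either sign of $\beta_{t-1}$. Also $h_t\ge(1-\alpha_t+\alpha_t\gamma^2)h_{t-1}$ and $(1-\gamma^2)\ell_{t-1}\le\Delta/8$. So Eq. (2) yields
$$\Gamma_t\ge(1-\alpha_t)\ell_{t-1}+\alpha_t\gamma^2(\ell_{t-1}+\Delta I)\ge\ell_{t-1}+\alpha_t\Delta\big(0.9I-\tfrac18\big).$$
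By Eq. (5), $\ell_t-\ell_{t-1}$ is at most $-\alpha_t\Delta/8$ when $I=0$, and at most $\frac{22}{32}\alpha_t\Delta$ when $I=1$. In both cases $\Gamma_t\ge\ell_t$.

For $t\le H/(8\alpha_*)$, we obtain $\Gamma_t\ge\Delta(H-6)/32\ge\Delta H/64$. The lemma follows from $B_t\ge G_t$ when $\beta_t\ge0$, and from Eq. (3) otherwise. $\square$

## C Lower Bound for Schedules Chosen in Hindsight

We prove Theorem 1 with $c=10^{-14}$ and $\Delta=10^4\epsilon/H$. Then $\Delta\le1/3520$ and $T\le H/(8\alpha_*)$, so Lemma 1 applies to all $t\le T$. Moreover, $H$, $\log A$, $1/\epsilon$ and $\Delta^{-2}$ are all $O(T)$.

**The core MDP.** Take states $x_1,\dots,x_m$ with fixed labels, together with $z_0,z_\Delta,z_{1/2},z_1$. Give each $x_j$ an independent, uniformly random kind. Define
$$D_0(V)=\Delta(H-V(z_1)),\qquad D_j(V)=\begin{cases}V(x_j)-V(z_1)/2&\text{if }x_j\text{ is a tie state},\\V(z_1)-V(x_j)&\text{otherwise}.\end{cases}$$
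Each of these is affine, is 2-Lipschitz, and vanishes at $V^*$. With $w_j=1,6,2$ for the three kinds respectively, set
$$\Theta(V)=D_0(V)+\frac1m\sum_{j=1}^m3w_jD_j(V).$$
The function $\Theta$ is affine and 37-Lipschitz.

**One schedule.** Fix a deterministic schedule and $t\le T$. Over the random kinds and samples, the terms $3w_jD_j(V_t)$ are independent and lie in $[-18H,18H]$. The mean of the $j$th term is the quantity $B_t$ for the temperatures at $x_j$, and $D_0(V_t)=\Delta h_t$. Lemma 1 and Hoeffding's inequality give, for an absolute $c'>0$,
$$\Pr\big[\Theta(V_t)<3\Delta H/256\big]\le e^{-c'm\Delta^2}.\tag{7}$$

**All schedules.** Let $K=1+2\log A$ and $\zeta=\epsilon/(2TK^T)$. Let $b$ be the least multiple of $\zeta/H^2$ that is at least $\log A/\zeta$. Let $\mathcal G$ consist of the multiples of $\zeta/H^2$ in $[-b,b]$.

Round each $\alpha_t$ down to a multiple of $\zeta/H$. Round each $\beta_t(x_j)$ down to $\mathcal G$, sending values below $-b$ to $-b$. By Proposition 1(a) and (b), this changes the operator by at most $\zeta$ on $[0,H]^A$.

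Run both schedules on the same samples. Let $\rho_t$ be the largest difference between their entries of $Q_t$ or $V_t$ on the core. Proposition 1(c) gives $\rho_t\le K(\rho_{t-1}+\zeta)+\zeta$. Hence $\rho_t\le2\zeta TK^T=\epsilon$.

The rounded temperatures at time $t$ are determined by which pairs $(j,g)\in[m]\times\mathcal G$ satisfy $\beta_t(x_j)\ge g$. By the Sauer–Shelah lemma, there are at most $(m|\mathcal G|+1)^d$ such patterns. Both rounding grids have size $e^{O(T\log T)}$. The number $N$ of rounded schedules therefore satisfies
$$\log N=O\big((d+1)T(T\log T+\log m)\big).$$
This finite family depends on neither the kinds nor the samples.

Take $m=\lceil C'(d+1)T^4\log\frac{d+2}\delta\rceil$ with $C'$ a large absolute constant. Then $N(T+1)e^{-c'm\Delta^2}\le\delta$. We apply a union bound to Eq. (7), and fix an assignment of kinds whose conditional failure probability is at most $\delta$. Outside the failure event, every admissible schedule and every $t\le T$ satisfy
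$$\Theta(V_t)\ge3\Delta H/256-37\epsilon\ge\Delta H/128.$$

Since $\Theta$ is affine, the same bound holds on the convex hull of $V_0,\dots,V_T$. The coefficients of $D_0,\dots,D_m$ in $\Theta$ are positive and sum to at most 19. Thus every $\hat V$ in this hull has
$$\max_{0\le j\le m}D_j(\hat V)\ge\frac{\Delta H}{128\cdot19}\ge4\epsilon.\tag{8}$$

The states added below are never entered from other states. They do not affect the core, and their temperatures are irrelevant.

**Value error.** For each core state $s$, add a state $s^\circ$ whose actions all pay $0$ and lead to $s$. Unrolling Eq. (1) and using $V_0=0$, we get $\hat Q(s^\circ,a)=\gamma\hat V(s)$ for a single $\hat V$ in the hull. Also $Q^*(s^\circ,a)=\gamma V^*(s)$. Eq. (8) then gives $\|\hat Q-Q^*\|\ge2\gamma\epsilon\ge\epsilon$.

**Policy error.** If $\epsilon\le c$, then $\Delta H\le1$. Add states $y_0,\dots,y_m$ with the following deterministic transitions.

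| State | Action 1: reward, next state | Other actions: reward, next state |
|---|---|---|
| $y_0$ | $\gamma\Delta H,\ z_0$ | $\epsilon,\ z_\Delta$ |
| $y_j$, with $x_j$ a tie state | $0,\ x_j$ | $\epsilon,\ z_{1/2}$ |
| $y_j$, otherwise | $0,\ z_1$ | $\epsilon,\ x_j$ |

At every $y_j$, action 1 is suboptimal by exactly $\epsilon$. Unrolling Eq. (1) gives $\lambda\in[0,1]$ and $\hat V$ in the hull, both independent of $j$, such that
$$\hat Q(y_j,1)-\hat Q(y_j,a)=\lambda\big(\gamma D_j(\hat V)-\epsilon\big)\qquad(a\ne1).$$
By Eq. (8), this is non-negative for some $j$. The greedy policy selects action 1 there and loses at least $\epsilon$. The whole MDP has at most $3m+9$ states. $\square$

## D Sample Complexity of the State-Dependent DBS Algorithm

Let $\sigma^2(s,a)=\gamma^2\mathrm{Var}_{s'\sim p(\cdot|s,a)}V^*(s')$. The next lemma is a form of the total variance bound of Azar et al. (2013). The same quadratic certificate, applied to $Q^*$, appears in Peng (2026).

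**Lemma 2.** *There are $W:\mathcal S\to[0,H^2]$ and $\Phi:\mathcal S\to[0,H^{3/2}]$ such that, for all $(s,a)$,*
$$(\sigma^2+\gamma PW)(s,a)\le W(s),\qquad(\sigma+\gamma P\Phi)(s,a)\le\Phi(s).$$
*Hence $(I-\gamma P^\pi)^{-1}\sigma^2\le H^2$ and $(I-\gamma P^\pi)^{-1}\sigma\le H^{3/2}$ for every policy $\pi$.*

*Proof.* Let $W=2HV^*-(V^*)^2$. Put $v=V^*(s)$ and $w=\gamma PV^*(s,a)$, so that $0\le w\le v\le H$. At $(s,a)$,
$$\sigma^2=\gamma^2P(V^*)^2-w^2\le\gamma P(V^*)^2-v^2+2H(v-w)=W(s)-\gamma PW.$$
Take $\Phi=W/(2\sqrt H)+H^{3/2}/2$ and use $\sigma\le\sigma^2/(2\sqrt H)+\sqrt H/2$. Iterating the two inequalities gives the last claim. $\square$

For a sequence $w$, write $(F_\theta w)_t=\sum_{k=1}^t\theta(1-\theta)^{t-k}w_k$. These filters are convolutions, so they commute.

**Lemma 3.** *Suppose that, for $1\le t\le n$,*
$$X_t=(1-\alpha)X_{t-1}+\alpha(\gamma Px_{t-1}+w_t),\qquad|x_{t-1}(s)|\le\max_a|X_{t-1}(s,a)|.$$
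*Suppose also that $|(F_\alpha w)_t|\le\lambda\sigma+b_t$, where $\lambda\ge0$, $b_t\ge(1-\frac\alpha{2H})b_{t-1}$ and $\|X_0\|\le Hb_0$. Then $\|X_n\|\le\lambda H^{3/2}+2Hb_n$.*

*Proof.* Put $U_t=X_t-(F_\alpha w)_t$, so that $U_{t+1}=(1-\alpha)U_t+\alpha\gamma Px_t$. We claim that $|U_t|\le\lambda\gamma P\Phi+(2H-1)b_t$. This holds at $t=0$. If it holds at $t$, Lemma 2 gives $|X_t(s,a)|\le\lambda\Phi(s)+2Hb_t$. Therefore
$$|U_{t+1}|\le\lambda\gamma P\Phi+(2H-1-\alpha)b_t\le\lambda\gamma P\Phi+(2H-1)b_{t+1}.$$
The bound on $|X_t|$ at $t=n$ proves the lemma. $\square$

*Proof of Theorem 2.* Let $\xi_t(s,a)=\gamma V_{t-1}(s_t'(s,a))-\gamma PV_{t-1}(s,a)$, and put $w_t=(F_\eta\xi)_t-(1-\eta)^tr$. By construction, $\bar Q=F_\eta Q$ and $\bar V=F_\eta V$. Commuting the filters gives
$$\bar Q_t=(1-\alpha)\bar Q_{t-1}+\alpha(r+\gamma P\bar V_{t-1}+w_t).\tag{9}$$

Two sequences therefore satisfy the recursion of Lemma 3:

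- $E_t=\bar Q_t-Q^*$, with $x_t=\bar V_t-V^*$ and forcing $w_t$;
- $Z_t=Q_t-\bar Q_t$, with $x_t=V_t-\bar V_t$ and forcing $\xi_t-w_t$.

In both cases, the condition on $x_t$ holds because the maximum is a non-expansion. For $Z_t$, this uses the identities
$$Z_t=\tfrac{1-\eta}\eta(\bar Q_t-\bar Q_{t-1}),\qquad V_t-\bar V_t=\tfrac{1-\eta}\eta(\bar V_t-\bar V_{t-1}).\tag{10}$$

**Noise.** Put $\omega=1-\eta/2$ and $R_t=\sqrt H+16H\omega^t$. Then $R_t\ge\omega R_{t-1}$ and $\omega\ge1-\frac\alpha{2H}$. Also $\omega^2\ge1-\theta$ for $\theta\in\{\eta,\alpha\}$.

Split $\xi_t$ into the part due to $V^*$ and the part due to $V_{t-1}-V^*$. Let $\tilde\xi_t$ be $\xi_t$ with the second part set to zero whenever $\|V_{t-1}-V^*\|>R_{t-1}$. Each of the following bounds fails with probability at most $2e^{-L}$, for a given pair, time and $\theta\in\{\eta,\alpha\}$.

- By Bernstein's inequality, the filtered first part is at most $\sigma\sqrt{2\theta L}+\theta HL$ in absolute value.
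- By the Azuma–Hoeffding inequality, the filtered and truncated second part is at most
$$\Big(2L\sum_{k\le t}\theta^2(1-\theta)^{2(t-k)}R_{k-1}^2\Big)^{1/2}\le2R_t\sqrt{\theta L}$$
in absolute value.

Since $H\sqrt{\theta L}\le1\le R_t$, a union bound gives, with probability at least $1-\delta$,
$$|(F_\theta\tilde\xi)_t|\le\sqrt{\theta L}\,(2\sigma+3R_t)\qquad\text{for all }t\le T,\ \theta\in\{\eta,\alpha\}.$$
We work on this event.

**Values.** We show by induction that $\|V_t-V^*\|\le R_t$. This holds at $0$. If it holds before time $t$, then $\tilde\xi=\xi$ through time $t$.

Any positive sequence with $b_k\ge\omega b_{k-1}$ satisfies $(F_\alpha b)_k\le2b_k$, because $(1-\alpha)/\omega\le\sqrt{1-\alpha}\le1-\alpha/2$. So for $k\le t$,
$$
\begin{aligned}
|(F_\alpha w)_k|&\le\sqrt{\eta L}\,(2\sigma+6R_k)+2\omega^k,\\
|(F_\alpha(\xi-w))_k|&\le\sqrt{\alpha L}\,(4\sigma+9R_k)+2\omega^k.
\end{aligned}\tag{11}
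$$
Lemma 3 and $R_t\ge\sqrt H$ give
$$\|E_t\|\le14H\sqrt{\eta L}\,R_t+4H\omega^t,\qquad\|Z_t\|\le22H\sqrt{\alpha L}\,R_t+4H\omega^t.$$
Since $H\sqrt{\alpha L}=1/72$, we get
$$\|V_t-V^*\|\le\|E_t\|+\|Z_t\|\le R_t/2+8H\omega^t\le R_t.$$
This completes the induction. Finally, $H\sqrt{\eta L}=\epsilon/(72\sqrt H)$ and $H\omega^T\le\epsilon/10$. Hence $\|E_T\|\le\epsilon/5+8H\omega^T\le\epsilon$.

**Policy.** Let $N_t=\bar Q_t-r-\gamma P\bar V_t-(F_\alpha w)_t$. By Eq. (9),
$$N_t=(1-\alpha)N_{t-1}-\gamma P(\bar V_t-\bar V_{t-1}),\qquad N_0=-r.$$
Eq. (10) and $\|Z_t\|\le R_t$ give $\|\bar V_t-\bar V_{t-1}\|\le2\eta R_t$. Hence $\|N_T\|\le\omega^T+4(\eta/\alpha)R_T$. Using $R_T\le3\sqrt H$ and Eq. (11),
$$|\bar Q_T-r-\gamma P\bar V_T|\le\sqrt{\eta L}\,(2\sigma+18\sqrt H)+3\omega^T+12\epsilon^2/\sqrt H.$$
For the greedy policy $\pi$, we have $\bar Q_T-Q^\pi=(I-\gamma P^\pi)^{-1}(\bar Q_T-r-\gamma P\bar V_T)$. Lemma 2 then gives
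$$\|\bar Q_T-Q^\pi\|\le\tfrac{20}{72}\epsilon+\tfrac3{10}\epsilon+12\epsilon^2\sqrt H.$$
The claim follows from $\|V^*-V^\pi\|\le\|E_T\|+\|\bar Q_T-Q^\pi\|$. $\square$

## E Non-negative Temperatures

*Proof of Theorem 3.* First hold the main table at zero by taking $\alpha_t=0$, and run Algorithm 1 on the samples. With probability at least $1-\delta$, this yields $\hat V$ with $\|\hat V-V^*\|\le\epsilon$. Condition on such a $\hat V$ and restart the clock.

Now let $V_t(s)$ be the point of $[\mathrm{mean}\,Q_t(s,\cdot),\max Q_t(s,\cdot)]$ closest to $\hat V(s)$. By Proposition 1(a), some $\beta_t(s)\in[0,\infty]$ produces it. Run $2n$ rounds with
$$L=\log\frac{16|\mathcal S|An}\delta,\qquad\alpha=\frac{\epsilon^2}{900H^2L},\qquad n\ge\frac H\alpha\log\frac{2H}\epsilon.$$

**Linear noise processes.** Let $(t_0,R)$ be $(0,H)$ or $(n,3\sqrt H)$. Let $\pi$ be the uniform policy or a deterministic optimal policy $\pi^*$. Define $\xi_k$ as in Appendix D, and put
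$$K_\pi=(1-\alpha)I+\alpha\gamma P^\pi,\qquad M^\pi_t=\alpha\sum_{k=t_0+1}^tK_\pi^{t-k}\xi_k\,\mathbf 1\{\|V_{k-1}-V^*\|\le R\}.$$
The matrix $K_\pi$ is non-negative with row sums at most one, and $\alpha\sum_jK_\pi^j=(I-\gamma P^\pi)^{-1}$. So each entry of $M_t^\pi$ is a sum of martingale differences bounded by $\alpha H$. By Jensen's inequality and Lemma 2, their conditional variances total at most
$$\alpha^2\sum_jK_\pi^j(2\sigma^2+2R^2)\le2\alpha(H^2+HR^2).$$
By Freedman's inequality and a union bound, with probability at least $1-\delta$, all four cases and all $t_0\le t\le2n$ satisfy
$$\|M^\pi_t\|\le\sqrt{4\alpha(H^2+HR^2)L}+\alpha HL\le\mu:=\frac\epsilon{10}\Big(1+\frac R{\sqrt H}\Big).$$

**Comparison.** Suppose that $\|V_t-V^*\|\le R$ for $t_0\le t\le2n$, so that all indicators equal one. Put $c_t=\epsilon+\mu+H(1-\alpha/H)^{t-t_0}$.

For the uniform policy, we claim that $Q_t-Q^*\le M_t^\pi+c_t$. This holds at $t_0$. If it holds at $t$, then
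$$V_t(s)-V^*(s)\le\max\big\{\epsilon,\ \mathrm{mean}(Q_t-Q^*)(s,\cdot)\big\}\le\mathrm{mean}\,M_t^\pi(s,\cdot)+c_t.$$
Substituting into Eq. (1) gives $Q_{t+1}-Q^*\le M^\pi_{t+1}+(1-\alpha/H)c_t\le M^\pi_{t+1}+c_{t+1}$.

Likewise, $V_t(s)\ge\min\{\hat V(s),Q_t(s,\pi^*(s))\}$ gives $Q_t-Q^*\ge M_t^{\pi^*}-c_t$ and the matching bound on $V_t$. Therefore
$$\max\{\|Q_t-Q^*\|,\|V_t-V^*\|\}\le\epsilon+2\mu+H(1-\alpha/H)^{t-t_0}.$$

The supposition always holds for $(t_0,R)=(0,H)$. That case gives $\|V_t-V^*\|\le2\epsilon+\epsilon(1+\sqrt H)/5\le3\sqrt H$ for $n\le t\le 2n$. So the supposition also holds for $(n,3\sqrt H)$, and that case gives $\|Q_{2n}-Q^*\|\le2\epsilon+4\epsilon/5\le3\epsilon$. $\square$
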